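\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mF}{{\mathcal F}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}
\title{The Universal Throughput of MaxWeight-($\alpha$,$g$)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-hop switched networks whose arrival rates change over time but always lie in the capacity region scaled by a load $\rho<1$. The MaxWeight-$(\alpha,g)$ policies, which include proportional fairness, are known to be throughput optimal for constant rates. Whether they remain so for changing rates was left open.

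We show that they do not, and we find the exact loss. The supremum of the loads that MaxWeight-$(\alpha,g)$ sustains on all networks with 0--1 schedules is
\[
\rho_g=\inf_{0<s\le1}\Big\{s+(1-s)\frac{g'(s)}{g'(0)}\Big\}.
\]
This equals one only for linear $g$, and it is zero for the $\alpha$-fair policies. On networks of $N$ queues, we prove that their worst-case throughput is of exact order $1/\log N$. The same holds for the classical flow-level model of Internet congestion. Thus an $\alpha$-fair bandwidth sharing network with Poisson arrivals can be unstable although the load on every link is arbitrarily small at every instant. On input-queued switches, in contrast, the $\alpha$-fair policies lose no throughput.
\end{abstract}

\section{Introduction}
In a switched network, only certain sets of queues can be served together. The MaxWeight policy of Tassiulas and Ephremides \cite{TE} stabilizes such a network for all constant arrival rates inside the capacity region $\mC$, without being told the rates. Walton \cite{W13,W14} proved the same for the MaxWeight-$(\alpha,g)$ policies. Given queue sizes $Q$, these draw a random schedule whose mean solves
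\[
\text{maximize}\quad\sum_{j}Q_j^\alpha g(s_j)\qquad\text{over}\quad s\in\mC .
\]
Here $\alpha>0$ and $g$ is increasing and concave. A linear $g$ gives MaxWeight-$\alpha$. The choice $g'(s)=s^{-\alpha}$ gives the $\alpha$-fair policy \cite{MW}, which for $\alpha=1$ is proportional fairness.

\subsubsection*{Time-varying arrivals}
A main reason to want a policy that ignores the arrival rates is that the rates change. MaxWeight copes with any sequence of rates that stays a fixed distance inside $\mC$, because its Lyapunov function does not involve them. Following Neely \cite{Ne}, we call this property \emph{universal stability}.

For nonlinear $g$, the proof in \cite{W13} uses the function $\sum_jg'(b_j)Q_j^{1+\alpha}$, where $b\in\mC$ is a fixed vector that dominates the arrival rates. If the rates move around $\mC$, there need be no such vector. Universal stability is accordingly among the open questions in the conclusion of \cite{W13}.

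\subsubsection*{Bandwidth Sharing Networks}
That Lyapunov function originates with Bonald and Massouli\'e \cite{BM}. They proved that $\alpha$-fair sharing of Internet links is stable if each link's load is below its capacity. Their condition refers only to link loads, but their proof fixes the load on each \emph{route}. So the same question arises. Is it enough to provision the links, when demand shifts between routes?

\subsubsection*{Contribution}
Both questions have a negative answer, which we quantify in three theorems.

Theorem \ref{exact} gives the exact worst-case throughput $\rho_g$ of MaxWeight-$(\alpha,g)$. It does not depend on $\alpha$. Within this family, only MaxWeight-$\alpha$ is universally stable at all loads below one.

Theorem \ref{log} shows that the $\alpha$-fair policies have worst-case throughput $\Theta(1/\log N)$ on $N$ queues. Instability occurs with independent Poisson arrivals whose rates are fixed in advance. It also occurs in bandwidth sharing networks with equal capacities, equal weights and equal mean file sizes.

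Theorem \ref{switch} shows that the $\alpha$-fair policies are universally stable at all loads below one on the input-queued switch.

\section{Related work}
Stability of utility maximizing policies under fixed rates is established in \cite{BM,W13,W14} and, for more general queue weights, by Shneer and Stolyar \cite{SS}. Ye, Ou and Yuan \cite{YOY} allow bursts around fixed route loads. Liu et al.\ \cite{Liu} show that fairness can shrink the stability region when the capacity region is nonconvex or varies over time. Our capacity regions are convex and fixed.

Changing traffic is the subject of adversarial queueing theory \cite{BKRSW}. There, MaxWeight-type policies are known to be stable \cite{AKOR,LJA,Ne}, while multihop FIFO can be unstable at arbitrarily low load \cite{BGL}. Our examples have a single hop.

The closest quantitative results are in online scheduling. Im, Kulkarni and Munagala \cite{IKM} bound the flow time of proportional fairness under a speedup logarithmic in the number of \emph{jobs}, a number that is unbounded in a queueing system. See also \cite{JLM,JLZ}. The recent paper \cite{MP} shows that a constant speedup makes proportional fairness competitive on sparse polytopes, with speed just above $4$ for graph scheduling. Theorem \ref{switch} asks only for stability and needs no speedup.

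Several of our tools are borrowed. The fluid limit method is that of Rybko and Stolyar \cite{RS} and Dai \cite{Dai}. The proof of Proposition \ref{smooth} is a local smoothness argument, as used for the price of anarchy \cite{RSc}. Lemma \ref{maximal} uses the one-sided Hardy--Littlewood maximal function. The geometrically shrinking levels of Section \ref{secladder} follow the idea of Johnson's example for greedy set cover \cite{Jo}.

\section{Structure}
Section \ref{secnot} fixes notation and Section \ref{secmain} states the theorems. Section \ref{secfluid} reduces universal stability to a property of a fluid model, and Section \ref{secstab} verifies that property in each of the three cases. The two instability results are proved in Sections \ref{sectree} and \ref{secladder}. The fluid limit argument and a comparison lemma are in the appendices.

\section{Queueing Network Notation}\label{secnot}
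There is a set $\mJ$ of $N$ queues. We write $\|\cdot\|$ for the maximum norm, $\one$ for the vector of ones and $\wedge$ for the componentwise minimum.

A \emph{switched network} has a set of schedules $\mS\subset\{0,1\}^\mJ$. We identify schedules with sets of queues, and assume that $\mS$ contains the singletons and is closed under taking subsets. The capacity region $\mC$ is the convex hull of $\mS$. In slot $t$, a schedule $\sigma(t)$ of nonempty queues is served and $a(t)$ jobs arrive:
\[
Q(t)=Q(t-1)-\sigma(t)+a(t).
\]
Let $\mF_t$ be the history up to slot $t$. The arrivals \emph{have load $\rho\le1$} if
\[
\bE[a(t)\mid\mF_{t-1}]\in\rho\,\mC\qquad\text{for all }t,
\]
and $\bE[e^{a_j(t)}\mid\mF_{t-1}]$ is bounded by a constant.

A \emph{bandwidth sharing network} has a family of links of unit capacity. Each link $l$ is a subset of $\mJ$, whose elements are now called routes, and each route belongs to at least one link. The capacity region is
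\[
\mC=\Big\{s\ge0:\sum_{j\in l}s_j\le1\text{ for all }l\Big\}.
\]
Time is continuous. At load $\rho$, flows arrive as independent Poisson processes with a deterministic intensity vector that lies in $\rho\,\mC$ at all times. Flow sizes are exponential with mean one, so $Q_j$ decreases at the rate $s_j$ allocated to route $j$.

In both models, $\mC$ is convex, closed under decreasing coordinates, contains the unit vectors and lies in the unit cube.

A policy is \emph{universally stable at load $\rho$} if, for all arrivals of load $\rho$ and every initial state, $\sup_t\bE\, e^{c\|Q(t)\|}<\infty$ for some $c>0$. It \emph{blows up at load $\rho$} if, for some arrivals of load $\rho$ and some initial state,
\[
\bP\Big(\liminf_{t\to\infty}\|Q(t)\|/t>0\Big)\ge\tfrac12 .
\]

\section{MaxWeight-($\alpha$,$g$)}\label{secmain}
Let $\alpha>0$, and let $g:(0,\infty)\to\mathbb R$ be strictly increasing, concave and differentiable. The values $g(0)$ and $g'(0)$ are limits and may be infinite. Put
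\[
G_q(s)=\sum_{j:\,q_j>0}q_j^\alpha g(s_j).
\]
In state $Q$, the policy selects a maximizer $s$ of $G_Q$ over $\mC$ that vanishes on the empty queues. A bandwidth sharing network allocates the rates $s$. A switched network serves a random schedule with mean $s$. Our results hold however ties are broken and however the schedule is drawn.

Given a maximizer $s$ of $G_q$, the \emph{price} of queue $j$ is $p_j=q_j^\alpha g'(s_j)$ if $q_j>0$, and $p_j=0$ otherwise. Prices are finite, since $g'(0)=\infty$ forces $s_j>0$ whenever $q_j>0$. The first order condition is
\begin{equation}\label{price}
p\cdot b\le p\cdot s\qquad\text{for all }b\in\mC .
\end{equation}
Consequently, \emph{every schedule drawn with positive probability has maximal total price}.

Define
\[
\rho_g=\inf_{0<s\le1}\Big\{s+(1-s)\frac{g'(s)}{g'(0)}\Big\}.
\]

\begin{theorem}\label{exact}
\textup{(a)} If $\rho<\rho_g$, then MaxWeight-$(\alpha,g)$ is universally stable at load $\rho$ on every switched network.

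\textup{(b)} If $\rho_g<\rho\le1$, then there is a switched network on which it blows up at load $\rho$.
\end{theorem}

Note that $\rho_g=1$ exactly when $g$ is linear on $[0,1]$, and $\rho_g=0$ exactly when $g'(0)=\infty$. For $g(s)=\log(1+s)$, we get $\rho_g=2\sqrt2-2\approx0.83$. When $\rho_g=0$, the question becomes how fast throughput decays with the size of the network.

\begin{theorem}\label{log}
\textup{(a)} There is $c_\alpha>0$, depending only on $\alpha$, such that MaxWeight-$(\alpha,g)$ is universally stable on every network of either kind with $N$ queues whenever
\[
\rho\le\frac{c_\alpha}{\log(2NR)},\qquad\text{where }R=\frac{g'(1/2N)}{g'(1)} .
\]

\textup{(b)} Let $g'(s)=s^{-\beta}$ with $\beta>0$. There is $C=C(\alpha,\beta)$ such that, for every $\rho\in(0,1)$, the policy blows up at load $\rho$ on a switched network with at most $e^{C/\rho}$ queues. The arrivals are independent and Poisson, with deterministic rates. If $\beta=\alpha$, the same holds on a bandwidth sharing network with at most $e^{C/\rho}$ routes.
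\end{theorem}

For $g'(s)=s^{-\beta}$ we have $R=(2N)^\beta$, so the two parts match. The worst-case throughput over networks of at most $N$ queues is $\Theta(1/\log N)$.

\begin{theorem}\label{switch}
The $\alpha$-fair policy is universally stable at every load $\rho<1$ on every input-queued switch, and on every bandwidth sharing network whose routes use at most two links.
\end{theorem}

\begin{remark}
In Theorem \ref{exact}\textup{(b)}, the arrival rates react to the queue sizes. Remark \ref{oblivious} shows that, above $\rho_g$, rates fixed in advance already make a moment of $\|Q(t)\|$ unbounded. So the threshold for universal stability is $\rho_g$ for deterministic rates too.
\end{remark}

\section{Fluid model}\label{secfluid}
Both models can be written as
\begin{equation}\label{dyn}
Q(t)=Q(0)+\int_0^t\big(\bar a(u)-s(u)\big)\,du+\xi(t),
\end{equation}
where $\bar a(t)\in\rho\,\mC$ is the arrival rate and $s(t)$ maximizes $G_{Q(t)}$ over $\mC$. In slotted time we extend $Q$, $\bar a$ and $s$ as step functions. Up to a bounded term, $\xi$ is a martingale whose increments over unit times have bounded conditional exponential moments. The exponential maximal inequality therefore gives, for all $T,\delta>0$, a constant $c>0$ such that
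\begin{equation}\label{noise}
\bP\Big(\sup_{u\le v\le u+Tx}\|\xi(v)-\xi(u)\|>\delta x\Big)\le c^{-1}e^{-cx},\qquad u\ge0,\ x\ge1 .
\end{equation}

A \emph{fluid solution} at load $\rho$ is a nonnegative Lipschitz path $q$ such that, for almost every $t$,
\[
\frac{dq}{dt}=a(t)-s(t),\qquad a(t)\in\rho\,\mC,\qquad s(t)\text{ maximizes }G_{q(t)}\text{ over }\mC,
\]
with $a$ and $s$ measurable. The fluid model \emph{contracts} if there is $T>0$ such that every fluid solution on $[0,T]$ with $\|q(0)\|\le1$ has $\|q(t)\|<1/2$ for some $t\le T$.

\begin{proposition}[Fluid Limit]\label{limit}
If the fluid model contracts at load $\rho$, then the policy is universally stable at load $\rho$.
\end{proposition}

The proof is in Appendix \ref{applimit}.

\section{Proof of Fluid Stability}\label{secstab}
Together with Proposition \ref{limit}, the next three propositions prove Theorems \ref{exact}(a), \ref{log}(a) and \ref{switch}, respectively.

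\begin{proposition}\label{smooth}
In a switched network, the fluid model contracts at every load $\rho<\rho_g$.
\end{proposition}

\begin{proof}
Here $g'(0)<\infty$. For $s_j\in[0,1]$ and $\sigma_j\in\{0,1\}$,
\[
s_j+(\sigma_j-s_j)\frac{g'(s_j)}{g'(0)}\ge\rho_g\sigma_j .
\]
For $\sigma_j=1$ this is the definition of $\rho_g$. For $\sigma_j=0$ it holds because $g'$ is nonincreasing. Multiply by $y_j=q_j^\alpha$, sum over $j$, and use $p\cdot(\sigma-s)\le0$ from \eqref{price}. This gives $y\cdot s\ge\rho_g\,y\cdot\sigma$ for all $\sigma\in\mS$. Hence
\[
\frac{d}{dt}\sum_j\frac{q_j^{1+\alpha}}{1+\alpha}=y\cdot(a-s)\le-(\rho_g-\rho)\max_{\sigma\in\mS}y\cdot\sigma\le-(\rho_g-\rho)\|q\|^\alpha .
\]
So $T=2^{\alpha}N/(\rho_g-\rho)$ suffices.
\end{proof}

For the logarithmic bound, we replace the fixed vector $b$ of the constant-rate proof with the maximal function of the arrival rates. Only polynomially many multiples of the shortest time scale matter, so this vector exceeds the load by only a logarithmic factor.

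\begin{proposition}
The fluid model contracts if $\rho\le c_\alpha/\log(2NR)$.
\end{proposition}

\begin{proof}
Let $T=2^{\alpha+3}N^2R$. Let $\delta=T^{-1/\alpha}$ if $\alpha\le1$, and $\delta=\alpha^{-1}(T+1)^{-\alpha}$ otherwise. Then
\begin{equation}\label{modulus}
y^\alpha-(y-\delta)_+^\alpha\le1/T\qquad\text{for }0\le y\le T+1 .
\end{equation}
Since $2+\log(T/\delta)=O_\alpha(\log(2NR))$, we can choose $c_\alpha$ so that $\rho\,(2+\log(T/\delta))\le1/2$.

Suppose that a fluid solution has $\|q(0)\|\le1$ and $\|q(t)\|\ge1/2$ on $[0,T]$. Set $a=0$ before time $0$, and define
\[
\tilde a(t)=\frac1\delta\int_{t-\delta}^ta,\qquad
\tilde q(t)=q(0)+\int_0^t(\tilde a-s),\qquad
b_j(t)=\sup_{0<u\le t}\frac1u\int_{t-u}^t\tilde a_j .
\]
Then $q_j-\delta\le\tilde q_j\le q_j\le T+1$.

The convolution of the uniform densities on $[0,u]$ and $[0,\delta]$ is at most $1/\max(u,\delta)$, and it vanishes beyond $u+\delta$. Hence, componentwise,
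\[
b(t)\le\int_0^t\frac{a(t-v)}{\max(v-\delta,\delta)}\,dv .
\]
The weights here have total mass at most $2+\log(T/\delta)$, so $b(t)\in\frac12\mC$. Since $\one/N\in\mC$, it follows that $\hat b(t)=b(t)+\one/2N$ belongs to $\mC$.

Let $h$ equal $g$ on $[1/2N,1]$, and continue it by its tangent on $[0,1/2N]$. Then $h\ge g$, and the slope of $h$ lies between $g'(1)$ and $Rg'(1)$. Since $G_q(s)\ge G_q(\hat b)$,
\[
\sum_jq_j^\alpha h(s_j)\ge\sum_jq_j^\alpha h(\hat b_j)\ge\sum_jq_j^\alpha h(b_j)+\frac{g'(1)}{2N}\,2^{-\alpha}.
\]
On the other hand, Lemma \ref{maximal} in Appendix \ref{applem} gives
\[
\int_0^T(\tilde q_j)_+^\alpha\big(h(s_j)-h(b_j)\big)\,dt\le Rg'(1).
\]
By \eqref{modulus}, replacing $(\tilde q_j)_+$ with $q_j$ changes this integral by at most $Rg'(1)$. Summing over $j$, we obtain $T2^{-\alpha}/2N\le2NR$, contrary to the choice of $T$.
\end{proof}

The capacity region of an input-queued switch is the set of doubly substochastic matrices. It is thus of link form, with one link for each port and two links for each queue.

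\begin{proposition}
If $\mC$ is of link form and each queue belongs to at most two links, then the $\alpha$-fair fluid model contracts at every load $\rho<1$.
\end{proposition}

\begin{proof}
Let $W_l=\sum_{j\in l}q_j$ and $S_l=\sum_{j\in l,\,q_j>0}s_j$. The Karush--Kuhn--Tucker conditions for the nonempty queues give multipliers $\mu_l\ge0$, positive only if $S_l=1$, with
\[
(q_j/s_j)^\alpha=\sum_{l\ni j}\mu_l\qquad\text{whenever }q_j>0 .
\]
If $\mu_l>0$, then $q_j\ge\mu_l^{1/\alpha}s_j$ for each nonempty $j\in l$, so $W_l\ge\mu_l^{1/\alpha}$.

Let $q\ne0$ and let $l$ maximize $W_l$. We claim that $S_l=1$. Otherwise $\mu_l=0$, and each nonempty $j\in l$ has a second link $l'$ with $q_j/s_j=\mu_{l'}^{1/\alpha}\le W_{l'}\le W_l$. Summing $s_j\ge q_j/W_l$ gives $S_l\ge1$, a contradiction.

So $\max_lW_l$, which is initially at most $N$, decreases at rate at least $1-\rho$ while it is positive.
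\end{proof}

\section{Proof of Instability above $\rho_g$}\label{sectree}
We prove Theorem \ref{exact}(b). The network is a tree of depth $k$ in which one may serve either a path or any $r$ nodes. Work arrives along a moving path, and each level spreads its work over many siblings. These siblings are served slowly, so their marginal utility is close to $g'(0)$. The policy then prefers $r$ of them to the path, except with some probability $\phi$. Work enters at rate $k\rho$ and leaves at rate about $k\phi+r(1-\phi)$. The main task is to show that the surplus reaches the top level.

\subsubsection*{The network}
Since $\rho>\rho_g$, there are $\phi,\delta\in(0,1)$ such that $\gamma=g'(\phi)/g'(\delta)$ satisfies $\phi+(1-\phi)\gamma<\rho$. In particular $\gamma<1$. Take $k$ large, $r=\lfloor k\gamma\rfloor+2<k$, and $\lambda>1$ close to one, so that
\begin{equation}\label{param}
k\lambda^k\gamma<r-1,\qquad\eta:=\rho-\phi-(1-\phi)\frac rk>0 .
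\end{equation}
Put $\theta=1-\lambda^{-1/\alpha}$ and $\epsilon=\eta/8k^2$.

The root of the tree is at level $0$ and holds no queues. Each node at level $i-1$ has $B_i$ children, for $1\le i\le k$, so level $i$ has $n_i=B_1\cdots B_i$ nodes. We choose the $B_i$ in turn, with
\[
B_i\ge\frac{2k}{\delta_i}+4k,\qquad\text{where }\delta_1=\delta\ \text{ and }\ \delta_i=\frac{\epsilon}{n_1+\dots+n_{i-1}}\ \ (i\ge2).
\]
A node at level $i$ consists of $w_i$ queues. A set of queues is a schedule if it meets at most $r$ nodes, or if the nodes it meets lie on one path down from the root. We call a schedule \emph{short} if it meets at most $r$ nodes, and \emph{long} otherwise.

The queues of a node will start equal and receive identical arrivals. Schedules of maximal price serve whole nodes, so these queues remain equal. We write $Q_v$ and $s_v$ for their common size and rate. A nonempty node $v$ at level $i$ has \emph{weight} $w_iQ_v^\alpha$ and price $w_iQ_v^\alpha g'(s_v)$.

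Let $\hat c_i=(\lambda^i/w_i)^{1/\alpha}$. Starting from $w_1=1$, choose $d_1,w_2,d_2,\dots,w_k,d_k$ in this order, with each $d_i$ a negative power of two, so that
\begin{equation}\label{scales}
d_i\le\theta\hat c_i/8,\qquad n_i\hat c_i\le\epsilon d_{i-1}\quad(i\ge2).
\end{equation}

\subsubsection*{The arrivals}
Time is divided into epochs. Each epoch has a \emph{scale} $x$, which is a multiple of $1/d_k$. Put $c_i=\hat c_ix$ and $D_i=d_ix$. An epoch is a single level $1$ \emph{visit} of $D_1$ slots. Each level $i-1$ visit is divided into level $i$ visits of $D_i$ slots.

The root is always \emph{current}. At the start of a level $i$ visit, we take the current node at level $i-1$ and make its child $v$ with least $Q_v$ current for this visit. That child is \emph{fed} during the visit if $Q_v\le c_i-D_i$ at its start. In each slot we toss a coin with success probability $\rho$. On success, one job joins every queue of every fed current node. The current nodes form a path, so these arrivals have load $\rho$.

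For a node $u$ at level $i-1$, define its \emph{deficit} and a threshold by
\[
\Delta_u=\sum_{v\text{ child of }u}(c_i-Q_v),\qquad\Theta_i=\tfrac12\theta B_ic_i .
\]
A state is \emph{ready at scale $x$} if $Q_v\le c_i$ for all nodes $v$ at each level $i$, and $\Delta_{\rm root}\le\Theta_1/2$.

Consider an epoch that starts in a ready state. The feeding rule preserves the bounds $Q_v\le c_i$, so weights at level $i$ never exceed $\lambda^ix^\alpha$. By \eqref{scales},
\begin{equation}\label{move}
kD_i\le B_iD_i\le\Theta_i/4 .
\end{equation}
Hence, during a level $i$ visit, the deficit of the parent varies by at most $\Theta_i/4$. In particular, $\Delta_{\rm root}\le\Theta_1$ throughout the epoch.

\subsubsection*{Two consequences of optimality}
A nonempty node is \emph{stale} if its parent is not current. For slot $t$, let $L(t)$ indicate that a long schedule is served, and let $\chi(t)$ indicate that a stale node is served. Let $H_i(t)$ be the number of nodes served at levels $1,\dots,i$ if the schedule is short, and $0$ if it is long.

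\begin{lemma}\label{opt}
In each slot of the epoch, conditionally on the past:

\textup{(a)} the probability that $L=1$ and $\chi=0$ is at most $\phi$;

\textup{(b)} if $i\ge2$ and some node $u$ at level $i-1$ has $\Delta_u\le\Theta_i$, then $H_{i-1}$ has mean at most $\epsilon$.
\end{lemma}

\begin{proof}
Suppose that $u$ is at level $i-1\ge0$ and $\Delta_u\le\Theta_i$. At least half its children have $Q_v>(1-\theta)c_i$, that is, weight above $\lambda^{i-1}x^\alpha$. The node rates sum to at most $k$, so at most $k/\delta_i$ of them exceed $\delta_i$. Therefore
\begin{equation}\label{floor}
\text{at least $2k$ children of $u$ have price above }\lambda^{i-1}x^\alpha g'(\delta_i).
\end{equation}

(b) A node at a level less than $i$ with rate above $\delta_i$ has a lower price than each node in \eqref{floor}. In a short schedule it could be exchanged for one of them, so no short schedule that is drawn contains it. The remaining nodes at these levels have total rate at most $(n_1+\dots+n_{i-1})\delta_i=\epsilon$.

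(a) Suppose that this probability exceeds $\phi$. Consider the long schedules without stale nodes that are drawn with positive probability. Among them, choose $\sigma$ so that its deepest node $v$ has the least level.

The other nodes of $\sigma$ are nonempty ancestors of $v$, and they are current because the parent of $v$ is. For the same reason, they are ancestors of the deepest node of every schedule under consideration. By maximality of price, they belong to all these schedules. So their rates exceed $\phi$, and by \eqref{param} their total price is at most
\[
k\lambda^kx^\alpha g'(\phi)<(r-1)x^\alpha g'(\delta).
\]
Apply \eqref{floor} to the root. Then $v$, together with $r-1$ other nodes from \eqref{floor}, forms a schedule of higher price than $\sigma$. This is a contradiction.
\end{proof}

\subsubsection*{One epoch}
\begin{lemma}\label{epoch}
There are $\zeta,c>0$, independent of $x$, with the following property. An epoch that starts ready at scale $x$ ends, with probability at least $1-c^{-1}e^{-cx}$, in a state that is ready at every scale in $[x,(1+\zeta)x]$.
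\end{lemma}

\begin{proof}
The number of visits in an epoch does not depend on $x$, and each has length proportional to $x$. By Lemma \ref{opt} and the Azuma--Hoeffding inequality, the following hold with the stated probability, for every $i$ and every level $i$ visit $I$:
\begin{enumerate}
\item[(E1)] $\sum_I(L-\chi)\le(\phi+\epsilon)D_i$;
\item[(E2)] the coin succeeds at least $(\rho-\epsilon)D_i$ times in $I$;
\item[(E3)] if $i\ge2$ and the current node $u$ at level $i-1$ has $\Delta_u\le\Theta_i$ throughout $I$, then $\sum_IH_{i-1}\le2\epsilon D_i$.
\end{enumerate}
The rest of the argument is deterministic.

Let $A_i=H_i+iL$ and $A_0=0$. At most $A_i-A_{i-1}$ nodes at level $i$ are served in a slot. We show, by downward induction on $i$, that every level $i$ visit $I$ satisfies
\begin{equation}\label{claim}
\sum_I(A_i-k\chi)\le b_iD_i,\qquad\text{where }b_i=i\rho-\eta+(3k-2i)\epsilon .
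\end{equation}
For $i=k$, this follows from (E1), since $A_k\le r+(k-r)L$ and $r+(k-r)\phi=k(\rho-\eta)$.

Assume \eqref{claim} for some $i\ge2$. Fix a level $i-1$ visit, with current node $u$, and a level $i$ visit $I$ inside it. Let $\Delta$ and $\Delta'$ be the values of $\Delta_u$ at the start and end of $I$, and put
\[
F=\sum_I(A_{i-1}-k\chi)-(b_{i-1}-\epsilon)D_i .
\]

First suppose that $\max(\Delta,\Delta')\ge\Theta_i/2$. Then $\Delta\ge B_iD_i$ by \eqref{move}, so the current child of $u$ is fed. By (E2),
\[
\Delta'-\Delta\le\sum_I(A_i-A_{i-1})-(\rho-\epsilon)D_i .
\]
Since $b_{i-1}-\epsilon=b_i-\rho+\epsilon$, the inductive hypothesis gives $F\le\Delta-\Delta'$.

Next suppose that $\min(\Delta,\Delta')\le\Theta_i/2$. Then (E3) applies, by \eqref{move}. With (E1) and $\phi\le\rho-\eta$, it gives
\[
\sum_I(A_{i-1}-k\chi)\le\big(2\epsilon+(i-1)(\phi+\epsilon)\big)D_i\le\big((i-1)\rho-\eta+(k+1)\epsilon\big)D_i .
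\]
So $F\le0$.

Let $\psi(\Delta)=\max(\Delta,\Theta_i/2)$. If only the first case applies, then $\psi(\Delta)-\psi(\Delta')=\Delta-\Delta'$. If only the second applies, this difference is $0$. If both apply, it lies between these two values. Thus always
\[
F\le\psi(\Delta)-\psi(\Delta').
\]
Sum over the visits $I$ inside the level $i-1$ visit. The right side telescopes to at most $B_ic_i\le\epsilon D_{i-1}$, by \eqref{scales}. This proves \eqref{claim} for $i-1$.

We now bound the service of stale nodes. There are none at level $1$. During a level $i-1$ visit, the stale nodes at level $i$ receive no arrivals, so they are served in at most $n_ic_i\le\epsilon D_{i-1}$ slots. Hence $\sum\chi\le k\epsilon D_1$ over the epoch. By \eqref{claim} with $i=1$, the number of node services at level $1$ is at most
\[
(\rho-\eta+3k\epsilon+k^2\epsilon)D_1\le(\rho-3\eta/4)D_1 .
\]
If the current node at level $1$ is fed, then $\Delta_{\rm root}$ falls by at least $\eta D_1/2$, by (E2). If it is not fed, then $\Delta_{\rm root}$ starts below $B_1D_1\le\Theta_1/4$ and rises by at most $D_1\le\Theta_1/8$. In both cases the epoch ends with
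\[
\Delta_{\rm root}\le\Theta_1/2-\eta D_1/2 .
\]
Multiplying the scale by a factor of at most $1+\zeta$ raises every $c_i$ and $\Theta_1$, and adds at most $\zeta B_1c_1$ to $\Delta_{\rm root}$. So $\zeta=\eta d_1/(2B_1\hat c_1)$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}(b)]
Take $x_0$ large. Put $\lfloor\hat c_1x_0\rfloor$ jobs in each queue at level $1$, and none elsewhere. This state is ready at scale $x_0$. Give the epochs scales $x_n$ with $1+\zeta/2\le x_{n+1}/x_n\le1+\zeta$, and stop the arrivals if an epoch starts in a state that is not ready.

For large $x_0$, Lemma \ref{epoch} shows that all epochs start ready with probability at least $1/2$. On this event, throughout epoch $n$, some queue at level $1$ exceeds $(1-\theta)\hat c_1x_n$. That epoch ends at time $O(x_n)$, so the growth is linear.
\end{proof}

\begin{remark}\label{oblivious}
Within an epoch, the rule above generates one of at most $\Lambda$ sequences of rate vectors, where $\Lambda$ does not depend on $x$. It succeeds with probability at least $1/2$ from every ready state. So, from any distribution on ready states, one of these sequences, fixed in advance, succeeds with probability at least $1/2\Lambda$. Choosing such sequences epoch by epoch gives arrivals that are independent over time, with deterministic rates. Under them, epoch $n$ starts ready with probability at least $(2\Lambda)^{-n}$. Since $x_n$ grows geometrically, some moment of $\|Q(t)\|$ is unbounded.
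\end{remark}

\section{Proof of Instability at Logarithmic Load}\label{secladder}
We prove Theorem \ref{log}(b), so $g'(s)=s^{-\beta}$. Constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$.

We first build a small network, a \emph{ladder}, with $k$ levels. Its levels could be drained together, but the policy drains them one after another and takes about $k$ times too long. We then connect many ladders so that they share time, and load them in rotation.

A ladder has $n$ queues and capacity region $\mC_0$. Write $|s|_0=\min\{u\ge0:s\in u\,\mC_0\}$. The full network consists of $M$ ladders, with
\[
\mC=\Big\{(s^1,\dots,s^M):\sum_{\ell}|s^\ell|_0\le1\Big\}.
\]
For switched ladders, this says that each schedule lies within one ladder. For bandwidth sharing ladders, the links of the full network are the unions of one link from each ladder. So the full network is of the same kind as its ladders.

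We call $U=|s^\ell|_0$ the \emph{share} of ladder $\ell$. No queue's rate exceeds the share of its ladder. Within a given ladder, let $m_i$ be the largest rate at level $i$. A level is \emph{$X$-regular} if all its queue sizes lie in $[X/4,3X]$.

\begin{lemma}\label{ladder}
For each $k$ there is a switched ladder, and for $\beta=\alpha$ also a bandwidth sharing ladder, with $n=e^{O(k)}$ and with $\nu\one\in\mC_0$ for some $\nu\ge2^{-k-1}$, such that the following hold under the policy, for all $M$ and $X>0$.

\textup{(a)} If level $i$ is $X$-regular, then $m_i\le24\nu U$.

\textup{(b)} If levels $i$ and $i+1$ are $X$-regular, then $m_{i+1}\le m_i/2$.
\end{lemma}

\begin{proof}
\emph{Switched ladder.} Let $K\ge12^\alpha2^\beta$ be an integer, and give level $i$ exactly $n_i=2(2K)^{k-i}$ queues. A set with $z_i$ queues at each level $i$ is a schedule if
\[
\sum_{d=0}^{k-i}K^dz_{i+d}\le n_i\qquad\text{for all }i .
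\]
Any set containing half of each level is a schedule. So we can take $\nu=1/2$, and (a) follows from $m_i\le U$.

For (b), take a queue at level $i+1$ with rate $m_{i+1}$, and a schedule containing it that is drawn with positive probability. This schedule has $z_i+K\le n_i$, so it omits at least $K$ queues at level $i$. Exchanging our queue for $K$ of these preserves all the constraints. By maximality of price,
\[
(3X)^\alpha m_{i+1}^{-\beta}\ge K(X/4)^\alpha m_i^{-\beta},
\]
which gives (b).

\emph{Bandwidth sharing ladder.} Let $K\ge2\cdot288^\alpha$ be an integer, and give level $i$ exactly $n_i=2^kK^{k-i}$ routes. For each $i$, and each choice of $2^{k-d}$ routes from level $i+d$ for $d=0,\dots,k-i$, there is a link consisting of these routes. Each link has fewer than $2^{k+1}$ routes, so we can take $\nu=2^{-k-1}$.

The region is invariant under swapping two routes $j,j'$ of a level. By \eqref{price}, $s_j>s_{j'}$ then implies $p_j\ge p_{j'}$, that is, $s_j/s_{j'}\le Q_j/Q_{j'}$. So all rates in a regular level $i$ are at least $m_i/12$. Some link contains $2^k$ of these routes. Hence $U\ge2^km_i/12$, which is (a).

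For (b), lower all rates at level $i+1$ by a small amount $2h$, and raise all rates at level $i$ by $h$. No link load increases. By \eqref{price},
\[
2n_{i+1}\Big(\frac{36X}{m_{i+1}}\Big)^\alpha\ge n_i\Big(\frac{X}{4m_i}\Big)^\alpha,
\]
which gives (b).
\end{proof}

Fix $k=\lceil3072/\rho\rceil+1$ and put $\theta=\rho\nu/8n$. Let $M\ge4$ be the least integer with
\[
(M/2)^\beta>2n\,24^\alpha\theta^{-\beta}.
\]
The full network then has $Mn=e^{O(1/\rho)}$ queues. The next lemma says that many old backlogs together block the service of a new one.

\begin{lemma}\label{block}
Suppose that all queues of one ladder are at most $3X$, and that at least $M/2$ other ladders each contain a queue of size at least $X/8$. Then the first ladder has share $U\le\rho\nu/4$.
\end{lemma}

\begin{proof}
Suppose that $U>\rho\nu/4=2n\theta$. One of the other ladders has share at most $2/M$, so it contains a queue $j$ with $p_j\ge(X/8)^\alpha(M/2)^\beta$.

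Truncate the rates of the first ladder at $\theta$. Its share falls to at most $n\theta<U/2$, so we can add $U/2$ to $s_j$ and remain in $\mC$. Each truncated rate had price at most $(3X)^\alpha\theta^{-\beta}$ and falls by at most $U$. By \eqref{price},
\[
p_jU/2\le n(3X)^\alpha\theta^{-\beta}U,
\]
contrary to the choice of $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{log}(b)]
Let $X_r=2^{r/M}X_0$, with $X_0$ large. Jobs come in batches, and batch $r$ goes to ladder $r\bmod M$. For $-M\le r<0$, batch $r$ is an initial backlog of $\lceil X_r\rceil$ jobs in each queue of its ladder, and we put $t_r=0$. For $r\ge0$, batch $r$ consists of Poisson arrivals at rate $\rho\nu$ to each queue of its ladder, during $[t_{r-1},t_r]$, where
\[
t_r=t_{r-1}+X_r/\rho\nu .
\]
These arrivals have load $\rho$. In slotted time we average the rates over each slot, and absorb the bounded discrepancy in $\xi$.

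The ratio $t_r/X_r$ is bounded. So, by \eqref{noise} and for large $X_0$, with probability at least $1/2$,
\[
\sup_{t\le t_r}\|\xi(t)\|\le X_r/32\qquad\text{for all }r\ge0 .
\]
We work on this event. Call batch $r$ \emph{loaded} if, at time $t_r$, all queues of its ladder are at least $X_r/2$. The initial batches are loaded. Fix $r\ge0$, and assume that batches $r-M+1,\dots,r-1$ are loaded.

Take one of them, say $r'$, and write $X=X_{r'}\ge X_r/2$. Its ladder has no arrivals between $t_{r'}$ and $t_r$. Successive batches to a ladder double in size, so by \eqref{dyn} its queues are at most $2X+1+X/16\le3X$ in this period. Let $\tau_i$ be the first time $t$ at which $\int_{t_{r'}}^tm_i$ reaches $X/8$. The increments of $\xi$ before $t_r$ are at most $X/8$. So level $i$ is $X$-regular from $t_{r'}$ until $\min(\tau_i,t_r)$.

Suppose that $\tau_{i+1}\le t_r$. By Lemma \ref{ladder}(b), the integral of $m_{i+1}$ up to $\min(\tau_i,\tau_{i+1})$ is at most $X/16$. Hence $\tau_i<\tau_{i+1}$, and by Lemma \ref{ladder}(a),
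\[
\int_{\tau_i}^{\tau_{i+1}}U\ge\frac1{24\nu}\int_{\tau_i}^{\tau_{i+1}}m_{i+1}\ge\frac{X}{384\nu}.
\]
So, if $\tau_k\le t_r$, the share of this ladder integrates to at least $(k-1)X_r/768\nu$ over $[t_{r'},t_r]$.

The shares sum to at most one, and $t_r-t_{r-M+1}\le MX_r/\rho\nu$. Therefore $\tau_k\le t_r$ holds for at most
\[
\frac{768M}{\rho(k-1)}\le\frac M4
\]
of our $M-1$ batches. At least $M/2$ of their ladders thus hold a queue of size at least $X_r/8$ throughout $[t_{r-1},t_r]$.

In that interval, the queues of the ladder receiving batch $r$ are at most $3X_r$. By Lemma \ref{block}, each of them is served at rate at most $\rho\nu/4$. So each ends with at least $X_r-X_r/4-X_r/16\ge X_r/2$ jobs, and batch $r$ is loaded.

By induction, $\|Q(t)\|\ge X_r/8$ on $[t_{r-1},t_r]$ for all $r\ge0$. Since $t_r/X_r$ is bounded, the growth is linear.
\end{proof}

\section{Conclusion}
With constant arrival rates, every MaxWeight-$(\alpha,g)$ policy has the same stability region. With changing rates, they are separated by the number $\rho_g$, and the $\alpha$-fair policies lose a factor logarithmic in the number of queues.

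Some questions remain. We have not treated the critical load $\rho=\rho_g$, nor found the constant in Theorem \ref{log}. We do not know whether deterministic rates can force linear growth at every load above $\rho_g$. Finally, our unstable networks are large, and the bandwidth sharing examples have very long routes. It would be useful to know how throughput depends on the maximum route length beyond two.

\appendix
\section{Fluid Limit}\label{applimit}
\begin{proof}[Proof of Proposition \ref{limit}]
Let $T$ be as in the definition of contraction. We first show that there are $x_0\ge1$ and $\delta\in(0,1]$ such that every sample path has the following property.
\begin{itemize}
\item[($*$)] Let $u$ be an integer, and let $x\ge\max(x_0,\|Q(u)\|)$. If $\|\xi(v)-\xi(u)\|\le\delta x$ for all $v\in[u,u+Tx]$, then $\|Q(v)\|\le x/2$ for some integer $v\in(u,u+Tx]$.
\end{itemize}
Otherwise there are counterexamples with $x_n\to\infty$ and $\delta_n\to0$. For $t\in[0,T]$, set
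\[
q^n(t)=Q(u_n+x_nt)/x_n,\qquad a^n(t)=\bar a(u_n+x_nt),\qquad s^n(t)=s(u_n+x_nt).
\]
Along a subsequence, $q^n(0)$ converges, and $a^n,s^n$ converge weakly in $L^2$. By convexity, the limits $a,s$ take values in $\rho\,\mC$ and $\mC$. By \eqref{dyn}, $q^n$ converges uniformly to a nonnegative path $q$ with $dq/dt=a-s$. This path has $\|q(0)\|\le1$, and $\|q(t)\|\ge1/2$ on $[0,T]$.

For each strictly positive $b\in\mC$, concavity and optimality give
\[
\sum_jq^n_j(t)^\alpha g'(b_j)\big(s^n_j(t)-b_j\big)\ge0 .
\]
This is linear in $s^n$, so it passes to the limit for almost every $t$. As $g'$ is continuous, the limiting inequality holds for all positive $b\in\mC$ outside a single null set of times. Applied at the points of the segment from $b$ to $s(t)$, it shows that $G_{q(t)}$ is nondecreasing along that segment. Positive vectors are dense in $\mC$, so $s(t)$ maximizes $G_{q(t)}$. Thus $q$ is a fluid solution, which contradicts the choice of $T$ and proves ($*$).

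Now fix $t$ and $y\ge\max(x_0,\|Q(0)\|)$, and put $h(u)=y+(t-u)/2T$. By \eqref{noise}, the bound on $\xi$ in ($*$) holds with $x=h(u)$ for all integers $u\in[0,t]$, except on an event of probability at most
\[
\sum_{u\le t}c^{-1}e^{-ch(u)}\le C'e^{-cy}.
\]
Here $C'$ does not depend on $t$ or $y$.

Outside that event, let $u$ be the last integer in $[0,t]$ with $\|Q(u)\|\le h(u)$. By ($*$), some integer $v\in(u,u+Th(u)]$ has $\|Q(v)\|\le h(u)/2\le h(v)$. So $v>t$, and hence $t-u<Th(u)$. This implies $h(u)<2y$. By \eqref{dyn},
\[
\|Q(t)\|\le h(u)+(t-u)+\delta h(u)\le2(T+2)y .
\]
So $\|Q(t)\|$ has an exponential tail, uniformly in $t$.
\end{proof}

\section{A Comparison Lemma}\label{applem}
The following lemma concerns a single queue. It says that no service pattern earns more utility than service at the maximal average of past arrivals, apart from a term due to the initial backlog.

\begin{lemma}\label{maximal}
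Let $a,s:[0,T]\to[0,1]$, with $a$ continuous and $s$ measurable. Let $x(0)\ge0$, and put
\[
x(t)=x(0)+\int_0^t(a-s),\qquad b(t)=\sup_{0<u\le t}\frac1u\int_{t-u}^ta .
\]
If $h$ is continuous, concave and nondecreasing on $[0,1]$, with $h'(0)<\infty$, then
\[
\int_0^Tx_+^\alpha\big(h(s)-h(b)\big)\,dt\le h'(0)\frac{x(0)^{1+\alpha}}{1+\alpha}.
\]
\end{lemma}

\begin{proof}
The function $h-h(0)$ is a mixture of the functions $s\mapsto s\wedge\theta$, $0<\theta\le1$, with total mass $h'(0)$. So it suffices to treat $h(s)=s\wedge\theta$. Let
\[
z(t)=\max_{0\le u\le t}\int_{t-u}^t(a-\theta).
\]
This is the content of an initially empty queue with input $a$ and service rate $\theta$. It is Lipschitz, and $z(t)>0$ exactly when $b(t)>\theta$.

Where $z>0$, we have $z'=a-\theta$. Almost everywhere on $\{z=0\}$, we have $z'=0$ and $a\le b\le\theta$. In both cases $z'\ge a-b\wedge\theta$, so $(x-z)'\le b\wedge\theta-s\wedge\theta$. Therefore, almost everywhere,
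\[
\frac d{dt}\frac{(x-z)_+^{1+\alpha}}{1+\alpha}\le(x-z)_+^\alpha\,(b\wedge\theta-s\wedge\theta)\le x_+^\alpha\,(b\wedge\theta-s\wedge\theta).
\]
The last step is an equality where $z=0$. Where $z>0$, it holds because $b\wedge\theta=\theta\ge s\wedge\theta$. Integrating over $[0,T]$ completes the proof.
\end{proof}

\end{document}
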